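# Convergence of Gromov-Wasserstein Averaging to the Mean Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the gradient descent of Chowdhury and Needham for Fréchet means of networks, run with exact optimal couplings, can simulate any counter machine. For each positive lower bound on the step size, we construct two finite metric spaces with a unique Fréchet mean such that no algorithm decides whether the descent from a given rational seed converges to that mean. Among the seeds for which it does, there is no computable bound on the time needed to reach a fixed accuracy. For steps shorter than the full step, there is also no computable bound on the size of the iterates. With three metric spaces and the first as the seed, termination of the full-step descent is undecidable. We complement these results with upper bounds, for suitably chosen couplings, on the growth of the iterates for two common classes of networks.

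## 1. Introduction

Averaging unlabeled networks requires deciding which nodes correspond. The Gromov-Wasserstein (GW) distance makes this decision with a coupling, which may divide the mass of one node among several others. Chowdhury and Needham [6] built a gradient descent on this idea. One couples the current estimate to each input, splits its nodes as the couplings dictate, and moves the edge weights toward the average of the aligned inputs.

The splitting, called a *blow-up*, lets the method find the size of the mean by itself. It also means that the method has no fixed finite set of states. Two questions are raised in [6]: under what conditions the descent converges (Section 5), and whether the expansion of the iterates can be bounded in terms of the diagonals of the weight matrices (Appendix D). The experiments there suggest that zero diagonals keep the expansion small.

In this paper we show how limited any general answer must be, already for finite metric spaces. The masses of the split nodes can serve as an unbounded memory, and the descent can be programmed to compute with them.

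### 1.1. Previous Work

The GW distance is due to Mémoli [9] and was extended to networks in [5]. The scheme of [6] combines the tangent structure found by Sturm [15] with Riemannian averaging as in [11]. The earlier method of [12] fixes the size of the mean in advance.

On a Riemannian manifold, convergence of the descent for sufficiently concentrated data is established in [1]. For the GW distance, the strongest guarantees that we know of are due to Beier and Beinert [2]. They prove that a version of the full-step iteration decreases the loss and has subsequences converging to fixed points. We know of no earlier lower bound on the number of steps or on the long-run growth of the iterates.

The closest lower bounds concern the $k$-means method, which can take exponentially many steps [16] and whose outcome is PSPACE-complete to compute [13]. That method has finitely many states, so its behavior is decidable. Hardness results for transport distances between graphs [4] concern the computation of a single coupling. Our results hold even if optimal couplings are supplied for free.

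It is classical that piecewise linear maps can simulate machines [3, 14], and Lemma 5 is an easy variant of this fact. The new step is to realize such maps exactly within GW averaging. Our anchor construction uses a two-sided form of the perturbation argument in [6, Section 3.3] to produce an objective of fused GW type [18]. We analyze that objective by exact penalization, in the spirit of [8].

### 1.2. Contributions

We first fix a counter machine and a positive lower bound on the step size, and construct two metric spaces whose averaging follows the machine step by step (Theorem 1). The input of the machine is stored in the node masses of the seed. The descent converges to the Fréchet mean exactly when the machine halts. Every optimal coupling that occurs is unique, so no rule for breaking ties can help. This rules out computable bounds on the running time and, for partial steps, on the size of the iterates (Corollary 2).

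We then remove the special seed, for full steps, at the cost of a third input (Theorem 3). Finally, Proposition 4 gives two short upper bounds for suitably chosen couplings. The first shows that the linear growth in our examples has the largest possible order for nonnegative weights with zero diagonal. The second excludes unbounded growth when the inputs and the seed have negative type and rational masses.

All proofs are in the appendices.

## 2. Preliminaries on GW averaging and counter machines

### 2.1. Networks and Fréchet means

A *network* $(X,\omega_X,\mu_X)$ is a Polish space with a fully supported probability measure and a square integrable weight function on $X\times X$. For a coupling $\pi$ of $\mu_X$ and $\mu_Y$, set
$$\operatorname{dis}(\pi)=\|\omega_X-\omega_Y\|_{L^2(\pi\otimes\pi)},\qquad d_{\mathcal N}(X,Y)=\tfrac12\min_\pi\operatorname{dis}(\pi).$$
The minimum is attained, and $d_{\mathcal N}$ is a pseudometric [5, 6, 15]. A coupling is optimal exactly when it maximizes the *gain* $\iint\omega_X\omega_Y\,d\pi\,d\pi$. In particular, multiplying either weight function by a positive constant does not change the optimal couplings.

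Networks at distance zero are *weakly isomorphic*. We write $\operatorname{size}(X)$ for the least number of nodes in a network weakly isomorphic to $X$. For a finite metric space, $\operatorname{size}(X)=|X|$, because a coupling of distortion zero cannot match two points at positive distance to the same node.

A *Fréchet mean* of $Y_1,\dots,Y_k$ is a minimizer of
$$F(X)=\frac1k\sum_i d_{\mathcal N}(X,Y_i)^2.$$
Uniqueness of a mean is understood up to weak isomorphism.

### 2.2. The averaging scheme

**Definition 1.** Let $X,Y_1,\dots,Y_k$ be finite networks. Choose an optimal coupling of $X$ with each $Y_i$. Choose a *gluing*, that is, a measure $\gamma$ on $X\times Y_1\times\dots\times Y_k$ having these couplings as marginals. On $\operatorname{supp}\gamma$, define the tangent vector
$$f=\frac1k\sum_i\omega_{Y_i}-\omega_X.$$
A *step* of length $\eta\in(0,1]$ replaces $X$ by $X'=(\operatorname{supp}\gamma,\ \omega_X+\eta f,\ \gamma)$. The step is *full* if $\eta=1$ and *partial* otherwise. A *run* is a sequence $X_0,X_1,\dots$ obtained from a *seed* $X_0$ by steps of lengths $\eta_0,\eta_1,\dots$. It *stops* if $f=0$ at some step.

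Up to weak isomorphism, this is the scheme of [6] with exact optimal couplings. The successive blow-ups in Algorithm 3 of that paper select the gluing.

Let $\bar\omega=\frac1k\sum_i\omega_{Y_i}$, and take norms in $L^2(\gamma\otimes\gamma)$. Then $4F(X)=\|f\|^2+\frac1k\sum_i\|\omega_{Y_i}-\bar\omega\|^2$. Using $\gamma$ to couple $X'$ with the inputs gives
$$F(X')\le F(X)-\tfrac14\eta(2-\eta)\|f\|^2.\tag{1}$$
Consequently Armijo backtracking from $\eta=1$, which is suggested in [6], produces steps bounded below by a constant depending only on the line search parameters.

### 2.3. Counter machines

A *counter machine* has finitely many states and finitely many counters with values in $\{0,1,2,\dots\}$. In the halting state nothing changes. Every other state has one of two instructions:

- increment a specified counter and go to a specified state;
- test a specified counter, going to one state if it is zero, and otherwise decrementing it and going to another.

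On input $N\ge1$, the machine starts in its initial state with $N$ in the first counter and zero in the others. Let $T_N\le\infty$ be its halting time. There is a machine for which $\{N:T_N<\infty\}$ is undecidable [10].

## 3. Limits of the averaging scheme

### 3.1. Two inputs

**Theorem 1.** *Fix a counter machine and $\eta_*\in(0,1]$. There exist*

- *two $n$-point metric spaces $Y,Z$ with integer distances and uniform measures, having a unique Fréchet mean $\bar X$,*
- *a finite metric space $X$ with integer distances, and fully supported rational probability measures $\mu_N$ on $X$ that are computable from $N\ge1$,*
- *a constant $\varepsilon>0$,*

*with the following properties. In every run for $\{Y,Z\}$ with seed $(X,\mu_N)$ and steps in $[\eta_*,1]$, the optimal couplings and the gluing are unique at each step. Moreover:*

*(a) For each integer $t\le T_N$, the tangent vector at $X_t$ is nonzero, and*
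$$F(X_t)\ge F(\bar X)+\varepsilon,\qquad d_{\mathcal N}(X_t,\bar X)\ge\varepsilon.$$
*If all steps are partial, then also $\operatorname{size}(X_t)\ge n+213\,t$.*

*(b) If $T_N<\infty$, then $X_t\to\bar X$ and the sizes of the iterates are bounded. If in addition all steps are full, the run stops at $\bar X$.*

**Corollary 2.** *Apply Theorem 1 to a machine with an undecidable halting set, and fix any rule for choosing steps in $[\eta_*,1]$. Let $H$ be the set of $N$ for which the run converges to $\bar X$.*

1. *The set $H$ is undecidable.*
2. *No computable function of $N$ bounds, for all $N\in H$, the first time at which $d_{\mathcal N}(X_t,\bar X)<\varepsilon$.*
3. *If all steps are partial, then $\sup_t\operatorname{size}(X_t)$ is finite exactly for $N\in H$, and no computable function of $N$ bounds it on $H$.*

The inputs, their mean, the accuracy $\varepsilon$ and the distance matrix of the seed are all fixed in this corollary. Only the node masses of the seed vary.

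### 3.2. Seeding at an input

With two inputs and one of them as the seed, a full step lands on a geodesic midpoint, which is a mean (compare [2]). Three inputs already give undecidability.

**Theorem 3.** *No algorithm decides, given three metric spaces of equal finite cardinality with integer distances and uniform measures, whether the full-step run seeded at the first space stops. This holds even for instances in which every optimal coupling and gluing along the run is unique.*

### 3.3. Upper bounds

A finite network has *negative type* if its weight matrix is symmetric and negative semidefinite on vectors with sum zero. Euclidean distance matrices, such as those of the planar shapes in [6], have this property.

**Proposition 4.** *Let the inputs and the seed be finite networks.*

1. *If they all have nonnegative weights and zero diagonal, the couplings and gluings can be chosen so that $|X_t|\le|X_0|+t\sum_i\binom{|Y_i|}{2}$.*
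2. *If they all have negative type and all node masses are multiples of $1/q$ for an integer $q$, the couplings and gluings can be chosen so that $|X_t|\le q$. With these choices, a full-step run stops.*

Part 2 follows from the known concavity of the squared distortion for negative type; see [17]. By Part 1, the partial-step runs of Theorem 1 with $T_N=\infty$ have $\operatorname{size}(X_t)=\Theta(t)$. This determines the worst-case order of expansion, as a function of $t$, for nonnegative weights with zero diagonal.

## 4. Computing with blow-ups

### 4.1. Ratchets

**Definition 2.** Given $A\in\mathbb Q^{r\times r}$ and $b\in\mathbb Q^r$, the associated *ratchet* is the map
$$\Psi(h)=\min\{\mathbf 1,\max\{h,Ah+b\}\},\qquad h\in[0,1]^r,$$
where the minimum and maximum are taken coordinatewise. Orbits are written $h^{t+1}=\Psi(h^t)$.

**Lemma 5.** *For each counter machine there are a ratchet and rational starting points $h^0\in[0,\frac14]^r$, computable from $N\ge1$ and with support independent of $N$, such that:*

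1. *for each integer $t\le T_N$, we have $h^{t+1}\ne h^t$ and $h^{t+1}\in[0,\frac12]^r$;*
2. *if $T_N<\infty$, then $h^t=\mathbf 1$ for all large $t$.*

For the rest of this section, fix an arbitrary ratchet and a rational $\eta_*\in(0,1]$, and put $\delta=\eta_*/2$.

The idea is as follows. Each coordinate of the ratchet is represented by a cycle of nodes, present in both $Y$ and $Z$. Mass at a node $y$ of $Y$ is matched to $y$, $y+1$ or $y+2$ in $Z$. The dominant, linear part of the gain leaves unmoved mass indifferent between $y$ and $y+1$, so the quadratic part decides how much of it moves. Once mass has moved, averaging pulls it toward $y+1$, and this makes $y+2$ its strictly best match at the next step.

Mass at $y+2$ affects later decisions, but its own position no longer responds to them. This one-way influence lets a descent method realize an arbitrary, possibly asymmetric, matrix $A$.

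### 4.2. The active nodes

Partial steps retain all earlier alignments in the weights of the iterate. We need a distance matrix for which this history does not affect the amount of mass that moves. Let $\ell=213$. Define $g_0:\mathbb Z_\ell\to\{0,1,2\}$, starting at position $0$, by the word
$$(1,2,2,1,0,0,0)^{15}\ (2,2,2,0,0,0)^{14}\ (1,2,2,2,0,0,0)\ (1)^6\ (0)^{11},$$
where exponents denote repetition. Set
$$G(j,j)=0,\qquad G(j,j')=3+g_0(j+j')\quad(j\ne j').$$
Write $\varphi(a,a')=\sum_{j,j'}G(j,j')G(j+a,j'+a')$. Appendix A verifies that
$$\varphi(1,a')-\varphi(0,a')=-22366\qquad(a'=0,1,2),\tag{2}$$
and that, for $\sigma,\sigma'\in\{0,1,2\}$,
$$G(\sigma,201+\sigma')=3+\mathbb 1_{\sigma=\sigma'=0},\qquad G(102+\sigma,100+\sigma')=3-3\cdot\mathbb 1_{\sigma=0,\,\sigma'=2}.\tag{3}$$

Let $V=\{1,\dots,r\}\times\mathbb Z_\ell$. For $y=(i,j)$, write $y+\sigma=(i,j+\sigma)$. Put $\kappa_{ii}=1$ and $\kappa_{ii'}=\frac15$ for $i\ne i'$. Define symmetric matrices on $V$ by
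$$P\big((i,j),(i',j')\big)=4\cdot\mathbb 1_{i\ne i'}+\kappa_{ii'}G(j,j'),$$
$$E=-\sum_iJ_{(i,0),(i,201)}+\sum_{i,i'}\frac{2A_{ii'}}{3\kappa_{ii'}}J_{(i,102),(i',100)},$$
where $J_{y,y'}=e_ye_{y'}^T+e_{y'}e_y^T$. Both have zero diagonal, and the other entries of $P$ lie in $[3,5]$.

Next we attach vectors to the nodes. Let $v_0(z)=e_{z-1}+2e_z+e_{z+1}\in\mathbb R^V$. These vectors form a basis, because the identity plus a cyclic shift of odd order is invertible. The inner product $\langle v_0(z),v_0(z')\rangle$ equals $6,4,1$ for $z'=z,\ z\pm1,\ z\pm2$ respectively, and is zero otherwise. For $\theta\in[-1,1]^r$ and $y=(i,j)$, define $u_\theta(y)$ by
$$\langle u_\theta(y),v_0(z)\rangle=\begin{cases}0&z=y,\\2+\theta_i&z=y+1,\\5-\delta&z=y+2,\\-1&\text{otherwise.}\end{cases}\tag{4}$$

Choose constants in the following order.

1. Let $U\ge1$ be an integer bounding the Euclidean norms of all $v_0(z)$ and all $u_\theta(y)$ with $\theta\in[-1,1]^r$.
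2. Let $M$ be an integer with $M\ge5U$ and $M\ge3\max|E(y,y')|$.
3. Put $\beta=22366\,(1+\frac{r-1}{25})$ and $\lambda_i=\big(2M^2\beta+2M(b_i-1)\big)/\ell$.
4. Put $K=72M^2|V|+\max_i|\lambda_i|$, and let $m>5\ell K/\delta$ be an integer.
5. Put $\theta_i=\lambda_i/m$, which lies in $[-1,1]$.

Finally, set $u(y)=(u_\theta(y),5Ue_y)$ and $v(z)=(v_0(z),0)$ in $\mathbb R^{2|V|}$.

### 4.3. Anchors

We encode these vectors as distances to additional nodes. Let $S=\{1,\dots,2|V|\}\times\{1,\dots,m\}$ be the set of *anchors*, and put $n=|S|+|V|$ and $L=42M$. Fix a symmetric matrix $W$ on $S\sqcup\{*\}$ with zero diagonal. Its entries above the diagonal are chosen to be distinct positive integers, the largest at most $\frac43$ times the smallest.

**Definition 3.** An *anchored network* $[w,D]$ has a finite node set $S\sqcup X^\circ$. The nodes of $X^\circ$ are called *active*. Measured in units of $1/n$, each anchor has mass $1$ and $X^\circ$ has total mass $|V|$. The weights are determined by a map $w:X^\circ\to\mathbb R^{2|V|}$ and a symmetric matrix $D$ on $X^\circ$, both with entries in $[-6M,6M]$. For active nodes $x,x'$ and anchors $o=(o_1,o_2)$ and $o'$,
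$$\omega(x,x')=D(x,x'),\qquad\omega(x,o)=\omega(o,x)=LW(*,o)+w_{o_1}(x),\qquad\omega(o,o')=LW(o,o').$$

From now on, masses of anchored networks are measured in these units unless stated otherwise.

**Lemma 6.** *Let $[w,D]$ and $[w',D']$ be anchored networks.*

1. *A coupling is optimal exactly when it matches each anchor to itself and its restriction $\pi$ to the active nodes maximizes*
$$\Gamma(\pi)=2m\int\langle w,w'\rangle\,d\pi+Q(\pi),\qquad Q(\pi)=\iint DD'\,d\pi\,d\pi.$$
2. *Suppose that $\tau$ is a measure-preserving map between the active sets, and that $2\langle w(x),w'(\tau x)-w'(z)\rangle\ge\delta$ whenever $z\ne\tau x$. Then $\tau$ induces the only optimal coupling.*
3. *If $X^\circ=V$, the entries of $w$ lie in $[-M,M]$, and $D\in\{MP,MP+E\}$, then $[w,D]$ is a metric space.*

Our two inputs are the following metric spaces on $S\sqcup V$, with uniform measures:
$$Y=[u,\ MP+E],\qquad Z=[v,\ MP].$$
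Their distances are rational and computable from $A,b,\eta_*$.

**Proposition 7.** *The only optimal coupling $\pi_*$ of $Y$ and $Z$ fixes the anchors and sends each $y\in V$ to $y+2$. The midpoint $\bar X=(\operatorname{supp}\pi_*,\frac12(\omega_Y+\omega_Z),\pi_*)$ is the unique Fréchet mean of $\{Y,Z\}$.*

### 4.4. The iterates

Let $(h^t)$ be an orbit of the ratchet, put $h^{-1}=h^0$, and let $\eta_t\in[\eta_*,1]$. For each $i$, cut $(0,1]$ at $h_i^0,\dots,h_i^t$. We call the resulting nonempty half-open intervals the *cells* of coordinate $i$ at time $t$. For such a cell $I$ and $0\le s\le t$, let
$$\sigma_s(I)=\mathbb 1_{I\subset(0,h_i^s]}+\mathbb 1_{I\subset(0,h_i^{s-1}]}.$$

Define a network $X_t$ whose nodes are the anchors and the triples $(i,j,I)$, where $(i,j)\in V$ and $I$ is a cell of coordinate $i$. The mass of $(i,j,I)$ is the length of $I$. The maps
$$\mathsf y(i,j,I)=(i,j),\qquad\mathsf z_s(i,j,I)=(i,j+\sigma_s(I)),$$
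extended by the identity on $S$, are measure-preserving maps to $Y$ and $Z$. Set
$$\omega_{X_t}=\tfrac12\,\mathsf y^*\omega_Y+\tfrac12\sum_{s=0}^t\alpha_s\,\mathsf z_s^*\omega_Z,\qquad\alpha_s=\eta_{s-1}\prod_{q=s}^{t-1}(1-\eta_q),\tag{5}$$
where $\eta_{-1}=1$. The $\alpha_s$ sum to one, so $X_t$ is an anchored network.

**Proposition 8.** *The sequence $(X_t)$ is the run for $\{Y,Z\}$ with seed $X_0$ and steps $(\eta_t)$. At each step the optimal couplings and the gluing are unique. If $h^{t+1}\ne h^t$, the tangent vector at $X_t$ is nonzero. If $\eta_0,\dots,\eta_{t-1}<1$, then $X_t$ is a metric space.*

**Example 9.** Take $r=1$, $A=\frac12$, $b=\frac14$ and $h^0=0$. Then $h^t=\frac12-2^{-t-1}$, so the run never stops. With partial steps, $\operatorname{size}(X_t)=n+213\,t$, although the seed, both inputs and the mean are $n$-point metric spaces with uniform measures.

## 5. Discussion

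The obstruction found here lies in the descent itself. In Theorem 1 the mean is known explicitly and is no larger than the inputs. Symmetry, zero diagonals, the triangle inequality and uniqueness of all couplings together do not yield a computable bound on the running time or, for partial steps, on the memory. Such a bound requires a further hypothesis, as in Proposition 4, or a change to the method, such as the compression step of [6].

The construction is a worst case. It uses large spaces, exact arithmetic and globally optimal couplings, and it makes no claim about typical data, local solvers or momentum. The spaces also depend on $\eta_*$. We do not know whether a single pair works for arbitrarily small steps or for the continuous-time flow.

## A. Derivation of Equations 2 and 3

Put $g=3+g_0$ and $R_a=\sum_jg(j)g(j+a)$. Since $\ell$ is odd, $(j,j')\mapsto(j+j',j-j')$ is a bijection of $\mathbb Z_\ell^2$. A term of $\varphi(a,a')$ vanishes if $j-j'\in\{0,a'-a\}$, and otherwise equals $g(j+j')g(j+j'+a+a')$. Hence
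$$\varphi(a,a')=(211+\mathbb 1_{a=a'})\,R_{a+a'}.$$

The nonzero blocks of $g_0$ are cyclically separated by at least three zeros. They therefore contribute separately to $\sum_jg_0(j)g_0(j+a)$ for $0\le a\le3$:

| block | copies | sum | $a=0$ | $a=1$ | $a=2$ | $a=3$ |
|---|---|---|---|---|---|---|
| 1,2,2,1 | 15 | 6 | 10 | 8 | 4 | 1 |
| 2,2,2 | 14 | 6 | 12 | 8 | 4 | 0 |
| 1,2,2,2 | 1 | 7 | 13 | 10 | 6 | 2 |
| 1,1,1,1,1,1 | 1 | 6 | 6 | 5 | 4 | 3 |
| total | | 187 | 337 | 247 | 126 | 20 |

Adding $9\cdot213+6\cdot187=3039$ gives $(R_0,R_1,R_2,R_3)=(3376,3286,3165,3059)$. Thus
$$211R_1-212R_0=212R_2-211R_1=211(R_3-R_2)=-22366,$$
which is (2).

For (3), note that $g(201)=4$ and $g(202)=\dots=g(206)=3$. The indices $\sigma$ and $201+\sigma'$ never coincide. The indices $102+\sigma$ and $100+\sigma'$ coincide only for $(\sigma,\sigma')=(0,2)$.

## B. Proofs

**Proof of Lemma 5.** Encode a configuration as $x=(q,c,\zeta)$. Here $q$ is the indicator vector of the state and $c$ lists the counters. For each state $k$ that tests a counter $j(k)$, we put $\zeta_k=(q_k-c_{j(k)})_+$. Then $\zeta_k$ indicates that the zero branch of $k$ is taken, and $q_k-\zeta_k$ indicates that the other branch is taken.

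The next values of $q$ and $c$ are therefore linear in $x$, and they are nonnegative. The next value of $\zeta$ is the positive part of a linear function of $x$. So the configurations satisfy $x^{t+1}=(Bx^t)_+$ for a fixed integer matrix $B$. Every $x^t$ is nonzero, $\|x^0\|_\infty\le N$, and the support of $x^0$ is the same for all $N\ge1$.

Let $\|B\|$ be the $\ell^\infty$ operator norm, and set
$$C=\frac{B}{2\|B\|},\qquad\tilde x^t=\frac{x^t}{4N(2\|B\|)^t}.$$
Then $\tilde x^{t+1}=(C\tilde x^t)_+$ and $\|\tilde x^t\|_\infty\le2^{-t-2}$.

Write $h=(p,p',a)$, where $p,p'$ have the dimension of $x$ and $a$ is a scalar. Let $p_{\rm halt}$ be the coordinate of $p$ belonging to the halting state. Take $b=0$, $h^0=(\tilde x^0,0,0)$ and
$$A(p,p',a)=\big(p+C(p-p')+2a\mathbf 1,\ \ p+2a\mathbf 1,\ \ 2a+p_{\rm halt}\big).$$
Induction shows that, for $t\le T_N$,
$$h^t=\Big(\sum_{s\le t}\tilde x^s,\ \sum_{s<t}\tilde x^s,\ 0\Big),\qquad h^{t+1}=\Big(\sum_{s\le t+1}\tilde x^s,\ \sum_{s\le t}\tilde x^s,\ \tilde x^t_{\rm halt}\Big).$$
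This proves Part 1.

If $T_N<\infty$, then $a>0$ at time $T_N+1$. From then on, each step replaces $a$ by at least $\min\{1,2a\}$, so $a$ reaches $1$. At that point every coordinate of $Ah$ is at least $\frac32$, and the next point of the orbit is $\mathbf 1$. ∎

**Proof of Lemma 6.** *Part 1.* Normalize the masses to probabilities for the moment. Label each anchor by itself and each active node by $*$. The two networks have the same distribution of labels, and each label has probability at most $\frac14$.

Put $B=6M$, so that $L=7B$. The difference of the two weight functions has the form $L\Delta+e$, where $\Delta$ is a difference of entries of $W$ and $|e|\le2B$.

Suppose that a coupling $\pi$ matches different labels with probability $\rho>0$. Draw two independent pairs from $\pi$, with labels $(a,a')$ and $(o,o')$. If $a\ne a'$ and $o\notin\{a,a'\}$, then $\Delta=W(a,o)-W(a',o')$ is a nonzero integer. This event has probability at least $\rho/2$, and on it
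$$(L\Delta+e)^2\ge e^2+L(L-4B)=e^2+21B^2.$$
The inequality $(L\Delta+e)^2\ge e^2$ holds everywhere. Hence
$$\operatorname{dis}(\pi)^2\ge\iint e^2\,d\pi\,d\pi+\tfrac{21}{2}B^2\rho.$$

Keep the part of $\pi$ that preserves labels. The two remaining marginals give equal mass to each label, so they can be recoupled within labels. The resulting coupling $\pi'$ has $\Delta=0$, and $\pi'\otimes\pi'$ shares mass at least $1-2\rho$ with $\pi\otimes\pi$. Therefore
$$\operatorname{dis}(\pi')^2\le\iint e^2\,d\pi\,d\pi+8B^2\rho<\operatorname{dis}(\pi)^2.$$

So optimal couplings preserve labels. For a coupling that preserves labels, with active part $\pi$ in our usual units,
$$n^2\operatorname{dis}^2=2m\int|w-w'|^2\,d\pi+\iint(D-D')^2\,d\pi\,d\pi=\text{const}-2\Gamma(\pi).$$

*Part 2.* Couplings of the active nodes have mass $|V|$, so
$$|Q(\pi)-Q(\pi')|\le72M^2|V|\,\|\pi-\pi'\|_1.\tag{6}$$
Let $\pi_\tau$ be induced by $\tau$. If $\pi$ puts mass $\rho>0$ off the graph of $\tau$, then $\|\pi-\pi_\tau\|_1=2\rho$. It follows that $\Gamma(\pi)\le\Gamma(\pi_\tau)-m\delta\rho+2K\rho<\Gamma(\pi_\tau)$.

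*Part 3.* Distances between distinct active nodes lie in $[\frac83M,\frac{16}3M]$, which settles triangles with three active nodes. In a triangle with exactly two active nodes, the sides at the anchor differ by at most $2M$ and are each at least $41M$. In any other triangle, all sides lie in $[LW_0-M,\frac43LW_0+M]$, where $W_0$ is the least positive entry of $W$. The ratio of these endpoints is less than $2$. ∎

**Proof of Proposition 7.** The first claim follows from (4) and Lemma 6(2), since $5-\delta\ge\frac92$ and the other values in (4) are at most $3$.

Let $X$ be any network. Glue optimal couplings of $X$ with $Y$ and $Z$, and let $\pi$ be the induced coupling of $Y$ with $Z$. With probability measures, the parallelogram law gives
$$F(X)=\tfrac1{16}\operatorname{dis}(\pi)^2+\tfrac14\big\|\omega_X-\tfrac12(\omega_Y+\omega_Z)\big\|^2.\tag{7}$$
On the other hand, the projections from $\bar X$ show that $F(\bar X)\le\frac1{16}\operatorname{dis}(\pi_*)^2$. So $\bar X$ is a mean and equality holds. If $X$ is any mean, then $\pi=\pi_*$ and the last term of (7) vanishes. Thus $X$ is weakly isomorphic to $\bar X$. ∎

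**Proof of Proposition 8.** Write $X_t=[w,D]$ and $h=h^t$. For an active node $x=(i,j,I)$, put $y=(i,j)$ and $p_\sigma=\sum_{s:\,\sigma_s(I)=\sigma}\alpha_s$. By (5),
$$2w(x)=u(y)+\sum_{\sigma=0}^2p_\sigma v(y+\sigma).$$
Call $x$ *fresh* if $I=(h_i,1]$ and *used* otherwise. The orbit is nondecreasing, so a fresh node has $p_0=1$. A used node has $\sigma_t(I)\ge1$, so $p_1+p_2\ge\alpha_t\ge2\delta$.

*Step 1: the coupling with $Y$.* Consider any anchored network on $S\sqcup V$ with uniform measure and vectors $w'(y')=(a(y'),5Ue_{y'})$, where $|a(y')|\le3U$. The first block of $w(x)$ has norm at most $U$. Hence $2\langle w(x),w'(y')\rangle$ is within $6U^2$ of $25U^2\,\mathbb 1_{y'=y}$. By Lemma 6(2), the map $\mathsf y$ induces the only optimal coupling of $X_t$ with this network. In particular this applies to $Y$.

*Step 2: the linear part of the gain with $Z$.* Let $\operatorname{sc}(x,z)$ be $2\langle w(x),v(z)\rangle$ with the term $\theta_i$ from (4) omitted. Then
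$$\operatorname{sc}(x,y)=6p_0+4p_1+p_2,\qquad\operatorname{sc}(x,y+1)=6+2p_1,\qquad\operatorname{sc}(x,y+2)=6-\delta+3p_1+5p_2,$$
and every other score is at most $5$.

For a fresh node, the best targets are $y$ and $y+1$. For a used node, the only best target is $y+2$. In both cases every other target loses at least $\delta$. Since $m\theta_i=\lambda_i$,
$$\Gamma(\pi)=m\int\operatorname{sc}\,d\pi+\Lambda(\pi)+Q(\pi),$$
where $\Lambda(\pi)$ is the sum over $i$ of $\lambda_i$ times the mass of coordinate $i$ sent from nodes $x$ to $\mathsf y(x)+1$. By (6), $\Lambda+Q$ is $K$-Lipschitz for the $\ell^1$ norm.

*Step 3: reduction to $r$ parameters.* For $c\in\prod_i[h_i,1]$, define a coupling $\pi_c$ as follows. Each used node goes to $y+2$. The fresh node over $y=(i,j)$ sends mass $c_i-h_i$ to $y+1$ and mass $1-c_i$ to $y$. This coupling uses only best targets.

Let $\pi$ be any coupling of the active nodes, and let $\rho$ be the mass that it sends to targets that are not best. Redirect this mass to $y$ for fresh nodes and to $y+2$ for used nodes. This gives a measure $\pi'$ with $\|\pi-\pi'\|_1\le2\rho$.

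Let $\xi_{ij}$ be the mass that $\pi'$ sends from the fresh node over $(i,j)$ to $(i,j+1)$, with $\xi_{ij}=0$ if $h_i=1$. The second marginal of $\pi'$ at $(i,j)$ is $1-\xi_{ij}+\xi_{i,j-1}$, while that of $\pi$ is $1$. Therefore
$$\sum_{i,j}|\xi_{ij}-\xi_{i,j-1}|\le2\rho,\qquad\text{and so}\qquad\sum_{i,j}|\xi_{ij}-\xi_{i0}|\le2\ell\rho.$$
With $c_i=h_i+\xi_{i0}$ we obtain $\|\pi-\pi_c\|_1\le(4\ell+2)\rho\le5\ell\rho$. Consequently
$$\Gamma(\pi)\le\Gamma(\pi_c)-(m\delta-5\ell K)\rho.$$
Since $m\delta>5\ell K$, every maximizer has $\rho=0$ and equals some $\pi_c$.

*Step 4: the gain of $\pi_c$.* Here "const" denotes a quantity independent of $c$. The integral of the score is constant, and $\Lambda(\pi_c)=\text{const}+\ell\sum_i\lambda_ic_i$.

In coordinate $i$, regard the new shift $\sigma$ as a function on $(0,1]$. It equals $2$ on $(0,h_i]$, equals $1$ on $(h_i,c_i]$, and equals $0$ on $(c_i,1]$. By (5), $D$ is $\frac12\mathsf y^*E$ plus a convex combination of pullbacks of $MP$. Each pullback is along an old shift $\tau$, where $\tau=0$ or $\tau=\sigma_s$.

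Fix one old shift. Let $\nu_i(a)$ be the length of the set on which $\sigma-\tau=a$ in coordinate $i$. On $(0,h_i]$, this difference lies in $\{0,1,2\}$ and is independent of $c$. On $(h_i,1]$ we have $\tau=0$. So $\nu_i$ is a probability vector on $\{0,1,2\}$, and raising $c_i$ transfers mass from $0$ to $1$ at unit rate.

Before multiplication by its convex weight, this pullback contributes
$$\text{const}+M^2\sum_{i,i'}\kappa_{ii'}^2\sum_{a,a'}\nu_i(a)\nu_{i'}(a')\varphi(a,a')$$
to $Q(\pi_c)$. By (2) and the symmetry of $\varphi$, the derivative of this expression in $c_i$ is
$$2M^2\sum_{i'}\kappa_{ii'}^2\sum_{a'}\nu_{i'}(a')\big(\varphi(1,a')-\varphi(0,a')\big)=-2M^2\beta.$$
Thus the pullbacks of $MP$ together contribute $\text{const}-2M^2\beta\sum_ic_i$, whatever the earlier steps were.

The values $\sigma=0,1,2$ have masses $1-c_i$, $c_i-h_i$ and $h_i$. By (3) and the definition of $E$, the term $\frac12\mathsf y^*E$ contributes
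$$\text{const}-M\sum_i(1-c_i)^2-2M\sum_{i,i'}A_{ii'}(1-c_i)h_{i'}.$$
Adding these contributions and substituting the value of $\lambda_i$ gives
$$\Gamma(\pi_c)=\text{const}-M\sum_i\big(c_i-(Ah+b)_i\big)^2.$$
The unique maximizer on $\prod_i[h_i,1]$ is $c=\Psi(h)=h^{t+1}$.

*Step 5: the next iterate.* The coupling with $Y$ is induced by a map, so the gluing is unique. Its support is obtained by cutting each fresh cell at $h_i^{t+1}$, and its projection to $Z$ is $\mathsf z_{t+1}$. The new weights are
$$(1-\eta_t)\,\omega_{X_t}+\tfrac12\eta_t\big(\mathsf y^*\omega_Y+\mathsf z_{t+1}^*\omega_Z\big),$$
which is (5) at time $t+1$.

Suppose that $h_i^{t+1}>h_i^t$. The entries of the tangent vector between the anchors and the node over $y=(i,j)$ with cell $(h_i^t,h_i^{t+1}]$ are the coordinates of $\frac12(v(y+1)-v(y))$. This vector is nonzero.

Finally, (5) always defines a pseudometric. Two distinct nodes are separated by $\mathsf y$ or by some $\mathsf z_s$, since cells on opposite sides of $h_i^s$ have different values of $\sigma_s$. If all earlier steps are partial, then every $\alpha_s$ is positive, and the pseudometric is a metric. ∎

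**Proof of Theorem 1.** By decreasing $\eta_*$, we may assume that it is rational. Apply Section 4 to the ratchet of Lemma 5, and take $X_0$ as the seed. It is a metric space. Its nodes and distances depend only on the support of $h^0$, so they are independent of $N$. Its masses are rational and computable from $N$. Multiplying all three distance matrices by a common denominator makes them integral and merely rescales the run. The uniqueness claims follow from Propositions 7 and 8.

*(a)* Let $t\le T_N$. The tangent vector is nonzero because $h^{t+1}\ne h^t$. The gluing at time $t$ induces a coupling of $Y$ and $Z$ that gives mass $1-h_i^{t+1}\ge\frac12$ to $(y,y)$ for every $y=(i,j)\in V$. The couplings giving mass at least $\frac12$ to all these pairs form a compact set. This set is independent of $N$ and $t$, and it does not contain $\pi_*$. By (7), $F(X_t)\ge F(\bar X)+\varepsilon$ for a fixed $\varepsilon>0$. Since $\sqrt F$ is $1$-Lipschitz for $d_{\mathcal N}$, the bound on the distance follows after decreasing $\varepsilon$.

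Each of the first $t$ steps makes a new cut in $(0,\frac12]$ in some coordinate. Hence $|X_t|\ge n+\ell t$. With partial steps $X_t$ is a metric space, so $\operatorname{size}(X_t)=|X_t|$.

*(b)* Choose $t_0$ with $h^{t_0}=\mathbf 1$. No cuts are made after time $t_0$, so the sizes are bounded. For $s>t_0$ we have $\sigma_s\equiv2$. At time $t\ge t_0$, the indices $s\le t_0$ carry total weight at most $(1-\eta_*)^{t-t_0}$ in (5). Coupling $X_t$ with $\bar X$ through $\mathsf y$ therefore shows that $X_t\to\bar X$. With full steps, $X_{t_0+1}$ is weakly isomorphic to $\bar X$, and its tangent vector vanishes by (1). ∎

**Proof of Corollary 2.** By Theorem 1, $H=\{N:T_N<\infty\}$, which proves Part 1. The first time at which $d_{\mathcal N}(X_t,\bar X)<\varepsilon$ exceeds $T_N$. With partial steps, $\sup_t\operatorname{size}(X_t)\ge T_N$, and this supremum is finite when $T_N$ is. A computable bound on either quantity for $N\in H$ would let us decide $H$ by running the machine for that many steps. ∎

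**Proof of Theorem 3.** Fix a machine with an undecidable halting set. Given $N$, take the orbit of Lemma 5 and apply the change of coordinates
$$h_i\mapsto\frac{h_i-h_i^0}{1-h_i^0}.$$
This map is increasing and affine and fixes $1$. It therefore turns the orbit into the orbit of $0$ under another rational ratchet, computable from $N$. Construct $Y$, $Z$ and $(X_t)$ for this ratchet, with $\eta_*=1$ and starting point $0$. By Proposition 8 and the argument for Theorem 1(b), this run stops exactly when $T_N<\infty$.

Define two networks on $S\sqcup V$ with uniform measures by
$$Y_1=\big[\,y\mapsto(v_0(y),5Ue_y),\ MP+E\,\big],\qquad Y_2=\big[\,y\mapsto(2u_\theta(y)-v_0(y),5Ue_y),\ MP+E\,\big].$$
They are metric spaces by Lemma 6(3), and $\omega_{Y_1}+\omega_{Y_2}=2\omega_Y$. Let $Y_3$ be $Z$ with its distances doubled.

Consider the run seeded at $Y_1$. In its couplings with $Y_1$ and $Y_2$, the quantity $2\langle w(y),w'(y')\rangle$ is within $6U^2$ of $50U^2\,\mathbb 1_{y=y'}$. In its coupling with $Z$, that quantity is $12$ for $y'=y$ and at most $8$ otherwise. By Lemma 6(2), the identity is the only optimal coupling in all three cases. The first iterate thus has weights
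$$\tfrac23(\omega_Y+\omega_Z)=\tfrac43\,\omega_{X_0}.$$

Suppose that the current iterate is $X_t$ scaled by $\frac43$. By Step 1 in the proof of Proposition 8, its only optimal couplings with $Y_1$ and $Y_2$ are induced by $\mathsf y$. Its only optimal coupling with $Y_3$ is $\pi_{h^{t+1}}$. The gluing is unique, the tangent vector is $\frac43$ times that of the two-input run, and the next iterate is $X_{t+1}$ scaled by $\frac43$.

The tangent vector at the seed is nonzero, because the first step changes the distances between anchors. Hence the run stops exactly when $T_N<\infty$. Clearing denominators completes the reduction. ∎

**Proof of Proposition 4.** In both parts, we glue the conditional distributions at each node $x$ by writing them as quantile functions of one uniform variable. If these distributions have $d_{x,1},\dots,d_{x,k}$ atoms, then $x$ splits into at most $1+\sum_i(d_{x,i}-1)$ nodes. The assumptions on the weights are preserved by pullbacks and convex combinations, so they hold for every iterate.

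*Part 1.* Choose an optimal coupling of the iterate $X$ with $Y_i$ whose support is as small as possible. Suppose that its support contains $\{x,x'\}\times\{y,y'\}$ with $x\ne x'$ and $y\ne y'$. Along the direction $(e_x-e_{x'})(e_y-e_{y'})^T$, the quadratic coefficient of the gain is
$$\big(\omega_X(x,x')+\omega_X(x',x)\big)\big(\omega_{Y_i}(y,y')+\omega_{Y_i}(y',y)\big)\ge0.$$
The gain is then convex on the feasible segment, so an endpoint of that segment is optimal. The endpoint has smaller support, which is a contradiction.

Each pair of nodes of $Y_i$ therefore shares at most one partner in $X$. Counting pairs as in [7] gives
$$\sum_x(d_{x,i}-1)\le\sum_x\binom{d_{x,i}}2\le\binom{|Y_i|}2.$$
Summing over the inputs and the steps proves the bound.

*Part 2.* If a matrix $\Delta$ has zero row and column sums, then negative type gives $\operatorname{tr}(\Delta^T\omega_X\Delta\,\omega_{Y_i})\ge0$. The gain is therefore convex on the coupling polytope, and some vertex is optimal. By integrality of transportation polytopes, the entries of that vertex are multiples of $1/q$. The quantile gluing preserves this property, so $|X_t|\le q$.

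After a full step, the weak isomorphism class of the iterate is determined by the marginal of $\gamma$ on $\prod_iY_i$. Only finitely many such marginals have entries in $\frac1q\mathbb Z$. By (1), $F$ decreases strictly at every step with $f\ne0$, so the run stops. ∎
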